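\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\sgn}{\mathsf{sgn}}
\DeclareMathOperator{\Dg}{\mathsf{diag}}
\DeclareMathOperator{\tr}{\mathsf{tr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\title{\LARGE\bf Single-Issue Polarization Versus Opinion Partisanship in the Appraisal--Opinion Interplay Model: Large Groups with Uniform or Gaussian Initial Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the interplay model of Liu, Cui, Mei, D\"orfler and Buss, opinions shape appraisals through homophily, and appraisals shape opinions through signed influence. Simulations of small groups end in two factions that disagree across the issues, which has been read as opinion partisanship. We determine which factions form, what they disagree about, and when. We fix the number $m\ge2$ of issues, let the number $n$ of individuals grow, and take independent centered uniform or Gaussian initial opinions. The appraisal signs stay essentially frozen for $\log n/(2\log\lambda)+O(1)$ steps, where $2<\lambda\le3$, and then the group splits. With probability tending to one, all but at most $m-1$ individuals converge to modulus consensus, and the limiting opinions are of order $n^{-\beta}$ with $\beta>0$. For uniform opinions, the distribution used in the original simulations, a single issue decides the outcome. It determines the faction of all but $o(n)$ individuals, and the limiting opinions on all other issues are negligible in comparison. In particular, the leading eigenvector of the initial agreement matrix does not predict the factions. For Gaussian opinions, the limiting direction is asymptotically uniform on the sphere, so all issues take part.
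\end{abstract}
\begin{keywords}
structural balance, appraisal dynamics, opinion dynamics, mean-field limit
\end{keywords}

\section{INTRODUCTION}

\paragraph{Motivation and problem description}
A society can divide over one question, or it can divide into camps that disagree about everything. Political scientists distinguish these outcomes carefully~\cite{BG}, and a model of polarization should say which one it produces.

Liu et al.~\cite{Liu} coupled homophily-based appraisals with influence-based opinions. In a balanced equilibrium of their model, one faction holds an opinion vector $a\in\R^m$ and the other holds $-a$. They interpret this as opinion partisanship: unrelated issues become tied to faction membership. However, every $a\neq0$ and every partition give an equilibrium. The interpretation therefore depends on which equilibrium the dynamics select. We solve this selection problem for large groups with uniform or Gaussian initial opinions.

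\paragraph{Literature Review}
For the balance models $\dot X=X^2$ with symmetric data and $\dot X=XX^\top$, the factions can be read from a leading eigenvector~\cite{Marvel,Traag}. Spectral arguments also apply to an unnormalized co-evolution of opinions and ties~\cite{WLG}. The states of these models diverge. Row normalization keeps the states bounded~\cite{Mei,Liu}, but explicit solutions are lost. Convergence is proved in~\cite{Mei,Liu} under a non-vanishing appraisal condition, which is checked by simulation. Sign-valued variants are studied in~\cite{DPV,DV}. Issue alignment has been proved for linear averaging~\cite{DVZ} and for geometric models with random interactions~\cite{HJMR,ABH}. These results do not identify the limit of the interplay model.

The closest work in method is that of Bruno, Pasqualotto and Agazzi~\cite{BPA} on mean-field transformers. There, sampling noise excites the fastest unstable mode of a symmetric state, and the particles then follow a symmetric nonlinear solution. We use the same outline. In our uniform case the symmetric state has no explicit formula, so the unstable modes have to be compared indirectly. We also prove where the nonlinear solution ends, and we control the finite system for all later times.

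\paragraph{Contributions}
Fix $m\ge2$, let $n\to\infty$, and let the initial opinions be independent, either all uniform on $[-1,1]$ or all standard Gaussian. Theorem~\ref{thm:main} gives the time of the split up to $O(1)$ steps, the factions up to $o(n)$ individuals, the direction of $a$, and the order of $\|a\|$. It does not assume non-vanishing appraisals. In the uniform case, which is the generic initial condition of~\cite{Liu}, the direction of $a$ approaches a coordinate axis. In the Gaussian case it is asymptotically uniform on the sphere. Thus two populations with independent issues and proportional covariances polarize in different ways.

The theorem leaves up to $m-1$ individuals unaccounted for. It does not settle whether, for fixed $n$, almost every initial condition leads to social balance.

\paragraph{Organization}
Section II gives the model and the quoted tools. Section III contains the proofs and ends with the main theorem. Section IV evaluates the exponents in examples, and Section V concludes.

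\section{Notations, Definitions, and Model Set-Up}

\emph{Notations:} See Table~\ref{tab:not}. Superscripts index individuals and subscripts of vectors index issues. A function on $\R^m$ is \emph{unconditional} if it is even in each coordinate. A convex unconditional function is nondecreasing in each $|x_k|$. By Chebyshev's inequality we mean that two nondecreasing functions of a real random variable have nonnegative covariance. The letter $K$ denotes constants that do not depend on $n$ or $t$.

\begin{table}[h]
\caption{Notations}\label{tab:not}
\centering
\begin{tabular}{ll}\hline
$\|\cdot\|$, $e_k$ & Euclidean (Frobenius) norm, $k$th coordinate vector\\
$|X|$, $\mathbf 1$ & Entry-wise absolute value, all-ones vector\\
$\E$, $\E'$ & Expectation over independent $x,x'$ with law $\nu$, and over $x'$ only\\
$\E_1$ & Average over the face $\{x\in[-1,1]^m: x_1=1\}$\\
$\langle\cdot,\cdot\rangle$, $\|\cdot\|_\nu$ & Inner product and norm of $L^2(\nu)$\\
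$\mathcal D$ & Diagonal $m\times m$ matrices with zero trace\\
$\mathcal O$ & Symmetric $m\times m$ matrices with zero diagonal\\
$o_P(1)$, $O_P(1)$ & Tending to zero, and bounded, in probability as $n\to\infty$\\\hline
\end{tabular}
\end{table}

\begin{definition}[Social balance]
A set of individuals is socially balanced under an appraisal matrix $X$ if $X_{ij}X_{jk}X_{ki}>0$ for all $i,j,k$ in the set.
\end{definition}

\begin{lemma}[Quoted results]\label{lem:quoted}
\begin{enumerate}
\item[i)] (Berwald~\cite{Berwald}) If $f\ge0$ is concave on a convex body $A\subset\R^m$, and $\E_A$ is the average over $A$, then $(\E_Af)^2\ge\frac{m+2}{2(m+1)}\E_Af^2$.
\item[ii)] (Birkhoff~\cite{Birkhoff}) An integral operator with a continuous, strictly positive kernel on a compact space is a strict contraction in Hilbert's projective metric.
\item[iii)] (\cite[Secs.~2.1, 2.7, 2.10]{VW}) A class of square-integrable functions that is Lipschitz in a bounded finite-dimensional parameter, with square-integrable Lipschitz constant, is Donsker. For uniformly bounded classes, this property is preserved by pointwise closed convex hulls, by products, and by reciprocals of functions bounded away from zero. On a Donsker class, the empirical process is uniformly $O_P(1)$ and asymptotically equicontinuous in $L^2$.
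\end{enumerate}
\end{lemma}

\subsection{Model Description}

\begin{definition}[Interplay model~\cite{Liu}]
The opinions $Y(t)\in\R^{n\times m}$ and the appraisals $X(t)\in\R^{n\times n}$ obey
\[
X(t+1)=\Dg(|Y(t)|\mathbf 1)^{-1}Y(t)Y(t)^\top,\qquad
Y(t+1)=\Dg(|X(t+1)|\mathbf 1)^{-1}X(t+1)Y(t).
\]
In terms of the rows $y^i(t)\in\R^m$ of $Y(t)$,
\begin{equation}\label{eq:model}
y^i(t+1)=\frac{\sum_j\big(y^i(t)\cdot y^j(t)\big)\,y^j(t)}{\sum_j|y^i(t)\cdot y^j(t)|}.
\end{equation}
\end{definition}

Nonzero rows stay nonzero, because $y^i(t+1)\cdot y^i(t)>0$.

\begin{definition}[Initial conditions]\label{def:init}
The vectors $x^i=y^i(0)$ are independent with law $\nu$. In the \emph{uniform case}, $\nu$ is uniform on $[-1,1]^m$, the symmetry group consists of the signed permutations, and $\mathcal H=\mathcal D$. In the \emph{Gaussian case}, $\nu$ is standard normal, the symmetry group is the orthogonal group, and $\mathcal H=\mathcal D\oplus\mathcal O$.
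\end{definition}

Under conjugation by signed permutations, $\mathcal D$ and $\mathcal O$ are irreducible and inequivalent, and an equivariant linear map acts on each as a scalar. Under the orthogonal group, $\mathcal D\oplus\mathcal O$ is irreducible. We refer to these facts by the words ``by symmetry''.

\section{Theoretical Analysis}

We first replace the $n$ opinions by one matrix and one norm. For a measure $\nu'$ on $\R^m$, define the map $(M,N)\mapsto(M^+,N^+)$ by
\begin{equation}\label{eq:red}
M^+=CM,\qquad C=\int\frac{Mx(Mx)^\top}{N(x)^2}\,d\nu'(x),\qquad
N^+(v)=\int\frac{|Mv\cdot Mx|}{N(x)}\,d\nu'(x).
\end{equation}

\begin{lemma}[Reduction]\label{lem:red}
Let $n\ge m$, and iterate \eqref{eq:red} from $M_0=I$, $N_0\equiv1$, with $\nu'$ the empirical measure of the $x^i$. Almost surely, each $M_t$ is invertible, $N_t$ is a norm for $t\ge1$, and $y^i(t)=M_tx^i/N_t(x^i)$.
\end{lemma}
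\begin{proof}
Substitute in \eqref{eq:model} and use induction. The $x^i$ span $\R^m$ almost surely, so $C$ is positive definite and $N^+$ is a norm.
\end{proof}

A solution of \eqref{eq:red} with $\nu'=\nu$ is called a \emph{mean-field solution}. Let $(\bar M_t,\bar N_t)$ be the one that starts at $(I,1)$. By symmetry, $\bar M_t$ is a multiple of $I$, so this solution never polarizes.

\begin{lemma}[Symmetric state]\label{lem:sym}
Up to scalar factors, $\bar N_t$ converges geometrically to an invariant norm $N_*$ that satisfies $N_*(v)=\E|v\cdot u|$, where $u=x/N_*(x)$. Define $s$ by $\E uu^\top=sI$. Then
\begin{equation}\label{eq:round}
s^2\le\frac2{m+1},\qquad
\frac{\max_{\|v\|=1}N_*(v)}{\min_{\|v\|=1}N_*(v)}\le\Lambda:=\sqrt{\frac{3(m+1)}{2(m+2)}}.
\end{equation}
\end{lemma}
\begin{proof}
On invariant functions, the kernel $|v\cdot x|$ may be replaced by its group average, which is strictly positive on the unit sphere. The map $N\mapsto1/N$ is an isometry of Hilbert's metric. Lemma~\ref{lem:quoted} ii) gives geometric convergence to a fixed ray, and this ray contains a fixed point $N_*$.

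Only the direction of $x$ matters here, so in the Gaussian case we may take $x$ uniform on a ball. Write $1/N_*(x)=\int_0^\infty1\{N_*(x)\le r\}r^{-2}dr$. Then $N_*(v)$ is a positive mixture of the functions $\E_A|v\cdot x|$ over invariant convex bodies $A$, and $\E\|u\|$ is the same mixture of the numbers $\E_A\|x\|$. For a unit vector $v$, we have $\E_A(v\cdot x)^2=\E_A\|x\|^2/m$ and
\[
\tfrac{m+2}{2(m+1)}\E_A(v\cdot x)^2\le(\E_A|v\cdot x|)^2\le\tfrac34\E_A(v\cdot x)^2 .
\]
The left inequality is Berwald's, applied on $A\cap\{v\cdot x\ge0\}$. The right one holds because $v\cdot x$ is symmetric and unimodal, hence a mixture of centered uniform variables. This proves the second bound in \eqref{eq:round}.

A uniform point of $A$ is a random boundary point times an independent factor with density $mr^{m-1}$ on $[0,1]$. Hence $\E_A\|x\|^2\ge\frac{(m+1)^2}{m(m+2)}(\E_A\|x\|)^2$. It follows that $N_*(v)\ge m^{-1}\sqrt{(m+1)/2}\,\|v\|\,\E\|u\|$. Put $v=u$, for which $N_*(u)=1$, multiply by $\|u\|$, and take expectations. Since $\E\|u\|^2=ms$, the first bound follows.
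\end{proof}

The normalization in \eqref{eq:model} works against an issue that starts to dominate. The next result shows that it never reverses the lead. We will use the following fact. Let $G$ be convex and unconditional, and let $a,b,c,d\ge0$ satisfy $\max(c,d)\le\max(a,b)$ and $c+d\le a+b$. Then $(c,d)$ lies below a convex combination of $(a,b)$ and $(b,a)$. Hence, with the other coordinates fixed,
\begin{equation}\label{eq:maj}
G(c,d,\cdot)\le\max\{G(a,b,\cdot),G(b,a,\cdot)\}.
\end{equation}
Let $k(v,w)$ be the average of $|\sum_l\pm v_lw_l|$ over all signs, and let $\tilde w$ be $w$ with its first two coordinates exchanged. By \eqref{eq:maj},
\begin{equation}\label{eq:exch}
k(v,w)\ge k(v,\tilde w)\qquad\text{if }|v_1|\ge|v_2|\text{ and }|w_1|\ge|w_2|.
\end{equation}

\begin{prop}[A leading issue takes over]\label{prop:lead}
In either case of Definition~\ref{def:init}, consider a mean-field solution for $t\ge1$ with $M_1$ positive diagonal and $N_1=\bar N_1$. Put
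\[
r_t=\min_{l\ge2}\frac{(M_t)_{11}}{(M_t)_{ll}},\qquad y_t(x)=\frac{M_tx}{N_t(x)},\qquad \alpha_t=\|y_t(e_1)\|.
\]
If $r_1\ge1$, then for all $t\ge1$ we have $r_{t+1}\ge r_t^2$, $\|y_t(x)\|\le\sqrt m\,\alpha_t$, and
\begin{equation}\label{eq:profile}
\big\|y_{t+1}(x)/\alpha_{t+1}-\sgn(x_1)e_1\big\|\le K\min\{1,\|x\|/(r_t|x_1|)\}.
\end{equation}
\end{prop}
\begin{proof}
The matrices stay diagonal and the norms stay unconditional. It suffices to compare issues 1 and 2. We say that an unconditional function $G$ \emph{leans to 1} if, for all values of the other coordinates,
\begin{itemize}
\item in the uniform case, $G(a,b,\cdot)\ge G(b,a,\cdot)$ for $a\ge b\ge0$;
\item in the Gaussian case, $G(\varrho\cos\theta,\varrho\sin\theta,\cdot)$ is nonincreasing in $\theta\in[0,\pi/2]$ for each $\varrho$.
\end{itemize}
Leaning to 2 is the reverse property. We need two facts, which also hold with 1 and 2 exchanged.

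(a) \emph{If a norm $G$ leans to 1 and $D$ is positive diagonal with $D_{11}\ge D_{22}$, then $G\circ D$ leans to 1.} In the uniform case, \eqref{eq:maj} gives $G(cb,a,\cdot)\le G(ca,b,\cdot)$ for $c\ge1$ and $a\ge b$. In the Gaussian case, the point $(D_{11}\cos\theta,D_{22}\sin\theta)$ has increasing angle and nonincreasing radius.

(b) \emph{If $G\ge0$ leans to 1, so does $v\mapsto\int|v\cdot w|G(w)dw$.} In the uniform case, the difference between its values at $v$ and $\tilde v$ is
\[
\int_{|w_1|\ge|w_2|}\big(k(v,w)-k(v,\tilde w)\big)\big(G(w)-G(\tilde w)\big)dw,
\]
and \eqref{eq:exch} applies. In the Gaussian case, averaging over the sign of $(w_3,\dots,w_m)$ gives a kernel of the form $\max\{c|\cos(\theta-\theta')|,c'\}$. On the circle $\R/\pi\mathbb Z$, a convolution of symmetric nonincreasing functions is symmetric nonincreasing, as one checks on indicators of arcs.

We now prove by induction that
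\begin{equation}\label{eq:cone}
r:=M_{11}/M_{22}\ge1,\qquad N\text{ leans to 1},\qquad \hat N:=N\circ M^{-1}\text{ leans to 2}.
\end{equation}
At $t=1$ this follows from (a). The main step is to deduce from \eqref{eq:cone} that
\begin{equation}\label{eq:key}
C_{11}\ge rC_{22}.
\end{equation}
Normalize $M_{22}=1$, put $w=Mx$, condition on $w_3,\dots,w_m$, and let $G(a,b)=\hat N(a,b,\cdot)^{-2}$. We must show that $\E[(w_1^2-rw_2^2)G]\ge0$. The function $G$ is nonincreasing in $a,b\ge0$. By homogeneity of $\hat N$, both $a^2G(a,b)$ and $a^2G(a,a\tau)$ are nondecreasing in $a$.

In the uniform case, let $I_1$ and $I_2$ be the integrals of $a^2G$ and $b^2G$ over $[0,1]^2$, and let $J(a)=a^2\int_0^1G(a,b)db$. Since $G$ leans to 1, we have $I_1\ge I_2$ and
\[
I_2\le\int_{0\le b\le a\le1}(a^2+b^2)G\le\frac12\int_0^1(1+\tau^2)G(1,\tau)d\tau\le\frac23J(1).
\]
Here we substituted $b=a\tau$ and used Chebyshev's inequality. The same inequality gives $\int_0^1b^2G\,db\le J(a)/(3a^2)$. Therefore
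\[
\int_0^r\!\!\int_0^1(a^2-rb^2)G\,db\,da\ge-\frac23(r-1)J(1)+\int_1^rJ(a)\Big(1-\frac r{3a^2}\Big)da .
\]
Both factors in the last integral are nondecreasing, and the second one integrates to $\frac23(r-1)$. So the right side is nonnegative.

In the Gaussian case, write $(|w_1|,|w_2|)=\varrho(\cos\theta,\sin\theta)$. Given $\theta$, the radius $\varrho$ is Rayleigh with scale $(r^{-2}\cos^2\theta+\sin^2\theta)^{-1/2}$, which is nonincreasing in $\theta$. Also, $\varrho^2G$ is nondecreasing in $\varrho$ and nonincreasing in $\theta$. Hence $\E[\varrho^2G\mid\theta]$ is nonincreasing. The decreasing function $\cos^2\theta-r\sin^2\theta$ has mean zero, because $\E\cos^2\theta=r/(1+r)$. Chebyshev's inequality gives \eqref{eq:key}.

By \eqref{eq:key}, $r^+\ge r^2$. Next, $N^+=U\circ M=U'\circ M^2$, where
\[
U(v)=\E\big[|v\cdot w|/\hat N(w)\big],\qquad U'(v)=\E\big[|v\cdot x|/N(x)\big].
\]
The density of $w$ leans to 1, and that of $x$ leans both ways. By (b), $U$ leans to 1 and $U'$ leans to 2. By (a), $N^+$ leans to 1. By (a) and \eqref{eq:key}, $N^+\circ(M^+)^{-1}=U'\circ(MC^{-1})$ leans to 2. This closes the induction.

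Finally, $\hat N(y_t(x))=1$ and $\hat N(e_l)\ge\hat N(e_1)=1/\alpha_t$, so each coordinate of $y_t(x)$ is at most $\alpha_t$ in modulus. Since $U(e_l)\le U(e_1)$, we have $N_{t+1}(e_l)\le N_{t+1}(e_1)/r_t$. Thus
\[
|x_1|\le N_{t+1}(x)/N_{t+1}(e_1)\le|x_1|+\sqrt m\,\|x\|/r_t,
\]
which gives \eqref{eq:profile}.
\end{proof}

Sampling noise makes some issues more prominent than others, which is a perturbation in $\mathcal D$. It also correlates the issues, which is a perturbation in $\mathcal O$. Both have size $n^{-1/2}$, so we must find out which grows faster.

When $\tr M>0$, introduce coordinates $\omega=(H,\ell)$ and a scale $\gamma>0$ by
\begin{equation}\label{eq:coord}
Mx/N(x)=\gamma\,(1+\ell(x))(I+H)u,\qquad I+H=mM/\tr M,\qquad \E\ell=0.
\end{equation}
The function $\ell$ is continuous, even and homogeneous of degree zero, and we give it the supremum norm. By homogeneity, the mean-field map induces a map $\omega^+=F(\omega)$. We have $F(0)=0$, and $\gamma^+/\gamma=s$ at $\omega=0$.

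Call a set of pairs $(M,N)$ \emph{regular} if $M^{\pm1}$, and $N^{\pm1}$ on the unit sphere, are bounded over the set. The mean-field map has a bounded Lipschitz derivative on regular sets. Indeed, the only nonsmooth ingredient is $\E[|v\cdot u|(1+\ell)]$. It is affine in $\ell$, and its gradient $\E[\sgn(v\cdot u)u(1+\ell)]$ is Lipschitz in $v$ away from zero, because the direction of $x$ has a bounded density.

Write $u'=x'/N_*(x')$ and $z=\nabla N_*(x)=\E'[\sgn(u\cdot u')u']$, so that $z\cdot u=1$. Define
\[
P\ell=\E'[|u\cdot u'|\,\ell(x')],\qquad Z_H=z^\top Hu,\qquad q_H=u^\top Hu/s,
\]
and let $Q\ell$ be the traceless part of $\E[\ell uu^\top]/s$. The operator $P$ is compact, Markov, and self-adjoint in $L^2(\nu)$. Differentiating \eqref{eq:red} shows that $L=DF(0)$ is the compact operator
\begin{equation}\label{eq:L}
L(H,\ell)=\big(2H+H^\top+2Q\ell,\;-P\ell-Z_{H+H^\top}\big).
\end{equation}
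For $|\zeta|>1$ we can eliminate $\ell$ from $\zeta-L$. By symmetry, the Schur complement is $\zeta-1$ on antisymmetric matrices. On each of $\mathcal D$ and $\mathcal O$ it is the scalar
\begin{equation}\label{eq:char}
\zeta-3+4\psi(\zeta),\qquad
\psi(\zeta)=\langle q_H,(\zeta+P)^{-1}Z_H\rangle=\sum_{j\ge0}\frac{(-1)^jb_j}{\zeta^{j+1}},\qquad b_j=\langle q_H,P^jZ_H\rangle,
\end{equation}
where $H$ is any unit matrix in that space. We distinguish the two spaces by the labels $D$ and $O$.

\begin{lemma}[Feedback coefficients]\label{lem:coef}
In the uniform case, $b_j^D$ and $b_j^O$ are nonnegative and nonincreasing in $j$. With $\mu=(m+2)/3$ and $\vartheta=\E_1u_1^2/\E_1\|u\|^2$,
\begin{equation}\label{eq:gap}
b_0^D+\frac m2b_0^O=1,\qquad g:=b_0^O-b_0^D=\frac{3m}{2(m-1)}(\mu\vartheta-1).
\end{equation}
\end{lemma}
\begin{proof}
Let $H$ be symmetric and traceless. Put $\sigma_H(x)=m(Hx)_k/x_k$, where $k$ maximizes $|x_k|$. Let $G$ be homogeneous of degree zero and Lipschitz on the sphere. The divergence theorem on the cube gives
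\begin{equation}\label{eq:div}
\E[\nabla G\cdot Hx]=\langle G,\sigma_H\rangle .
\end{equation}
Applying this to $x'\mapsto|u\cdot u'|$ yields
\begin{equation}\label{eq:score}
Z_H=P(Z_H+\sigma_H),\qquad\text{and so}\qquad b_j-b_{j+1}=\langle P^{j+1}q_H,\sigma_H\rangle .
\end{equation}

For $H\propto e_1e_1^\top-e_2e_2^\top$, consider the unconditional functions that are odd under exchange of $x_1,x_2$ and nonnegative on $\{|x_1|\ge|x_2|\}$. This cone contains $q_H$ and $\sigma_H$, and $P$ preserves it by \eqref{eq:exch}.

For $H\propto e_1e_2^\top+e_2e_1^\top$, let $V_{12}$ be the space of functions that are odd in $x_1$ and in $x_2$, and even in the other coordinates. Consider the cone of those whose product with $x_1x_2$ is nonnegative. It contains $q_H$ and $\sigma_H$. It is preserved by $P$: after averaging over signs, this reduces to $f(a+b)\ge f(a-b)$ for $a,b\ge0$ and $f$ even and convex.

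In both cases \eqref{eq:score} gives $b_j\ge b_{j+1}$. The squared Hilbert--Schmidt norm of $P$ is $\E(u\cdot u')^2=ms^2$. By \eqref{eq:round}, on functions of mean zero it is
\begin{equation}\label{eq:HS}
ms^2-1\le(m-1)/(m+1)<1 .
\end{equation}
Hence $b_j\to0$, and so $b_j\ge0$.

The sum of $\langle q_H,Z_H\rangle$ over an orthonormal basis of $\mathcal D\oplus\mathcal O$ is $(1-1/m)\E\|u\|^2/s=m-1$. This is the first identity in \eqref{eq:gap}. For unit $H$, \eqref{eq:div} with $G=q_H$ gives $2-2b_0=\langle q_H,\sigma_H\rangle$. For $H\in\mathcal O$ as above, the right side is $2\E_1u_2^2/s$. Since $\E_1\|u\|^2=ms$, we get $b_0^O=(m\vartheta-1)/(m-1)$. The second identity follows.
\end{proof}

The next lemma says that the normalization damps correlations more strongly than it damps differences in prominence.

\begin{lemma}[Correlations are damped more]\label{lem:damp}
In the uniform case, $g>0$ for every $m\ge2$, and the larger root $\zeta_0$ of $\zeta(3-\zeta)=4b_0^D$ lies in $(2,3]$. Moreover,
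\begin{equation}\label{eq:damp}
\zeta\psi^O(\zeta)>b_0^D\ \text{ for all real }\zeta\ge\zeta_0,\qquad
4\sum_{j\ge0}(j+1)b_j^O\zeta_0^{-j-2}<1 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a lower bound on $g$ for $m\le9$.} Let $R=\|x\|^2$. Under $\E_1$, it has mean $\mu$, variance $4(m-1)/45$, and third central moment $16(m-1)/945$. By Cauchy--Schwarz,
\begin{equation}\label{eq:w}
w:=\mu\,\E_1\frac1R-1=\E_1\frac{(R-\mu)^2}{\mu R}\ge\frac{(\E_1(R-\mu)^2)^2}{\mu\,\E_1[R(R-\mu)^2]}=\frac{28(m-1)}{5(m+2)(7m+18)} .
\end{equation}
By \eqref{eq:round}, $\|u\|^2$ varies by a factor of at most $\Lambda^2$. Under any probability measure, its standard deviation is therefore at most $\epsilon$ times its mean, where
\[
\epsilon^2=\frac{(\Lambda^2-1)^2}{4\Lambda^2}=\frac{(m-1)^2}{24(m+1)(m+2)} .
\]
Let $\hat\E$ be the average on the face with weight $1/R$. Under $\hat\E$, the variable $R$ has mean $\mu/(1+w)$ and standard deviation $\mu\sqrt w/(1+w)$. Hence
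\[
1/\vartheta=\hat\E[R\|u\|^2]/\hat\E\|u\|^2\le\mu(1+\epsilon\sqrt w)/(1+w),
\]
and so
\begin{equation}\label{eq:gsmall}
g\ge\frac{3m}{2(m-1)}\cdot\frac{w-\epsilon\sqrt w}{1+\epsilon\sqrt w}.
\end{equation}
The right side increases in $w$ when $\sqrt w\ge\epsilon/2$. Inserting \eqref{eq:w} gives the bounds $\underline g$ in Table~\ref{tab:gap}. For $m=2$ we have exactly $w=\pi/3-1$, which gives $g>0.1$.

\begin{table}[h]
\caption{Values of closed-form bounds}\label{tab:gap}
\centering
\begin{tabular}{lccccccc}\hline
$m$ &3&4&5&6&7&8&9\\\hline
$\underline g$ from \eqref{eq:w} and \eqref{eq:gsmall}, rounded down &.078&.064&.053&.044&.036&.030&.025\\
Right side of \eqref{eq:suff} at $g=\underline g$, rounded up &.072&.048&.034&.025&.020&.016&.013\\\hline
\end{tabular}
\end{table}

\emph{Step 2: a lower bound on $g$ for $m\ge10$.} Let $\check x=(x_1^3,\dots,x_m^3)$. Integration by parts in $x_2,\dots,x_m$ gives
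\begin{equation}\label{eq:ibp}
3\E_1[(\mu-R)G]=-\E_1[(x-\check x)\cdot\nabla G].
\end{equation}
Take $G=N_*^{-2}$, and let $\tilde\E$ be the average on the face with this weight. We obtain
\[
g=\frac{m\vartheta}{m-1}\Big(1-\tilde\E\,\frac{z\cdot\check x}{N_*(x)}\Big),
\qquad\text{where}\quad \frac{z\cdot\check x}{N_*(x)}\le\frac{\Lambda\|\check x\|}{\sqrt R}\ \text{ by \eqref{eq:round}}.
\]
Now take $G=N_*^{-2}/R$, which has degree $-4$ and is nonincreasing in each $|x_k|$. By Euler's identity, the right side of \eqref{eq:ibp} is at most $4\E_1G$. So $\E_1[RG]\ge\frac{m-2}3\E_1G$. Chebyshev's inequality, under the density $3x_k^2$ on $[0,1]$, gives $\E_1[x_k^6G]\le\frac37\E_1[x_k^2G]$ for $k\ge2$. Therefore
\[
\Lambda^2\,\tilde\E\frac{\|\check x\|^2}R\le\Lambda^2\Big(\frac37+\frac{12}{7(m-2)}\Big)=\frac{9(m+1)}{14(m-2)}<0.941^2 .
\]
Thus $g>0$, and then $\vartheta>1/\mu$ by \eqref{eq:gap}. Hence $g\ge\frac{0.177m}{(m-1)(m+2)}\ge\underline g:=0.16/m$.

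\emph{Step 3: proof of \eqref{eq:damp} for $m\ge3$.} By \eqref{eq:gap}, $b_0^O=\frac{2(1+g)}{m+2}$ and $b_0^D=\frac{2-mg}{m+2}\le0.36$. So $\zeta_0\ge2.4$. The $\binom m2$ spaces $V_{kl}$ are mutually orthogonal, and $P$ acts on each in the same way. By \eqref{eq:HS}, its norm on $V_{12}$ is at most $p:=\sqrt{2/(m(m+1))}$.

For unit $H$ put $B=\|q_H\|_\nu\|Z_H\|_\nu\ge b_0$. Over an orthonormal basis of $\mathcal D\oplus\mathcal O$,
\begin{align*}
\textstyle\sum\|q_H\|_\nu^2&=\tfrac{m-1}{m}\,\E\|u\|^4/s^2\le m(m-1)(1+\epsilon^2),\\
\textstyle\sum\|Z_H\|_\nu^2&=\tfrac12\E\big[\|z\|^2\|u\|^2+1\big]-\tfrac1m\le\tfrac{m-1}m\big(1+\tfrac m{4(m+2)}\big),
\end{align*}
because $\|z\|\|u\|\le\Lambda$. By Cauchy--Schwarz, $B^D+\frac m2B^O\le1+\chi$, where
\[
\chi=\sqrt{(1+\epsilon^2)\big(1+\tfrac m{4(m+2)}\big)}-1<0.142 .
\]
With \eqref{eq:gap}, this gives $B^O-b_0^O\le2\chi/m$.

On $V_{12}$, the spectrum of $P(\zeta+P)^{-1}$ lies in $[-\frac p{\zeta-p},\frac p{\zeta+p}]$. Subtracting the midpoint of this interval from the operator, we get
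\[
b_0^O-\zeta\psi^O(\zeta)=\langle q_H,P(\zeta+P)^{-1}Z_H\rangle\le\frac{p\,b_0^O}{\zeta+p}+\frac{p\,\zeta\,(B^O-b_0^O)}{\zeta^2-p^2}.
\]
The right side decreases in $\zeta$. So the first claim in \eqref{eq:damp} follows from
\begin{equation}\label{eq:suff}
g>\frac{2(1+g)}{m+2}\cdot\frac p{2.4+p}+\frac{2\chi}m\cdot\frac{2.4\,p}{5.76-p^2}.
\end{equation}
It suffices to check this at $g=\underline g$. Table~\ref{tab:gap} does so for $m\le9$. For $m\ge10$, the bound $p\le\sqrt2/m$ shows that the right side is at most $1.4/m^2<0.16/m$.

The left side of the second claim is at most $4b_0^O/(\zeta_0-1)^2$. We have $4b_0^O=\frac2m(\zeta_0^2-3\zeta_0+4)$, which is less than $(\zeta_0-1)^2$ because $m\ge3$ and $\zeta_0^2>5$.

\emph{Step 4: proof of \eqref{eq:damp} for $m=2$.} By Step 1, $b_0^D<0.45$, $b_0^O>0.55$ and $\zeta_0>2.17$. Let $\phi(\tau)=N_*(1,\tau)$. The fixed point equation reads
\[
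\phi(\tau)=\frac14\int_{-1}^1\frac{|1+\tau\tau'|+|\tau+\tau'|}{\phi(\tau')}\,d\tau' .
\]
Thus $\phi''=1/(2\phi)$ on $(-1,1)$. The bound $\phi(\tau')\le(1+|\tau'|)\phi(0)$ gives $2\phi(0)^2\ge1$. It follows that $0\le\phi'/\phi\le\tau$ on $[0,1]$.

Take $H=e_1e_2^\top+e_2e_1^\top$; its normalization does not affect ratios of the $b_j=b_j^O$. By symmetry, the inner products below are integrals over $x=(1,\tau)$ with $\tau\in[0,1]$. There, $\sigma_H=2\tau$ and
\[
\tau\le Z_H=\tau+(1-\tau^2)\phi'/\phi\le\tau(2-\tau^2).
\]
So $\sigma_H/2\le Z_H\le\sigma_H$, and \eqref{eq:score} gives $b_j/3\le b_{j+1}\le b_j/2$. Moreover,
\[
Pq_H(\tau)=\frac12\int_0^1\frac{\min\{(1+\tau')\tau,\;\tau'(1+\tau)\}}{\phi(\tau)}\,\frac{q_H(\tau')}{\phi(\tau')}\,d\tau' .
\]
This is nondecreasing on $[0,1]$, because $\tau/\phi$ and $(1+\tau)/\phi$ are nondecreasing for every invariant norm. Chebyshev's inequality under the density $2\tau$ now gives $\langle Pq_H,Z_H\rangle\le\frac34\langle Pq_H,\sigma_H\rangle$, that is, $b_1\le\frac37b_0$. For $\zeta\ge2.17$, the alternating series in \eqref{eq:char} yields
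\[
\zeta\psi^O(\zeta)\ge b_0-b_1\Big(\frac1\zeta-\frac1{3\zeta^2}+\frac1{6\zeta^3}\Big)\ge0.825\,b_0>0.45>b_0^D .
\]
The left side of the second claim is at most $4b_0^O/(\zeta_0-\frac12)^2=(\zeta_0^2-3\zeta_0+4)/(\zeta_0-\frac12)^2<1$.
\end{proof}

\begin{thm}[Dominant mode]\label{thm:mode}
Let $m\ge2$. In both cases of Definition~\ref{def:init}, $L$ has a semisimple eigenvalue $\lambda\in(2,3]$ with eigenspace $\{(h,-2(\lambda+P)^{-1}Z_h):h\in\mathcal H\}$. The rest of the spectrum has smaller modulus. On the subspace fixed by all sign changes of the coordinates, the rest of the spectrum has modulus less than $2$. In the Gaussian case, $\lambda$ is the larger root of
\begin{equation}\label{eq:gauss}
(3-\lambda)\Big(\lambda+\frac1{m+1}\Big)=\frac8{m+2}.
\end{equation}
\end{thm}
\begin{proof}
In the Gaussian case, $N_*$ is Euclidean and $Z_H=x^\top Hx/\|x\|^2$. The Funk--Hecke formula gives $PZ_H=Z_H/(m+1)$, and the fourth moments of the sphere give $b_0=2/(m+2)$. So the zeros of \eqref{eq:char} solve \eqref{eq:gauss}. This equation has one root in $(2,3)$ and one in $(0,1)$.

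Consider the uniform case. Since $b_j^D$ decreases to zero and $b_0^D<1/2$, summation by parts gives $|4(\zeta+1)\psi^D(\zeta)|\le6b_0^D<3$ for $|\zeta|\ge2$. On $|\zeta|=2$ we have $|(\zeta+1)(\zeta-3)|\ge3$. By Rouch\'e's theorem, $\zeta-3+4\psi^D$ has exactly one zero $\lambda$ in $|\zeta|\ge2$, and this zero is simple. For real $\zeta\ge2$ we have $0\le\zeta\psi^D(\zeta)\le b_0^D$, so $\lambda\in[\zeta_0,3]$.

Suppose that $\zeta-3+4\psi^O(\zeta)=0$ with $|\zeta|\ge\zeta_0$. If $\zeta$ were not real, the second part of \eqref{eq:damp} would give $|\zeta-\bar\zeta|=4|\psi^O(\zeta)-\psi^O(\bar\zeta)|<|\zeta-\bar\zeta|$. If $\zeta<0$, then $\psi^O(\zeta)\le0$, which is impossible. If $\zeta\ge\zeta_0$, then $\zeta-3+4\psi^O(\zeta)>\zeta-3+4b_0^D/\zeta\ge0$. So there is no such zero.

A simple zero of the Schur complement gives a simple pole of the resolvent, so $\lambda$ is semisimple. Matrices fixed by all sign changes are diagonal, which gives the claim about that subspace.
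\end{proof}

We also need stability of modulus consensus in an averaged sense, uniformly in $n$. Local stability in the maximum norm, as in~\cite{Liu}, is not enough, because some individuals will be far from both factions.

\begin{prop}[Robust modulus consensus]\label{prop:robust}
For each $B\ge1$ there are $\eta_0,K>0$ with the following property. Let $\|v\|=1$ and $\rho\in\{\pm1\}^n$, and let a solution of \eqref{eq:model} satisfy
\[
0<\|y^i(0)\|\le B,\qquad \frac1n\sum_i\|y^i(0)-\rho_iv\|\le\eta\le\eta_0 .
\]
Then $\frac1n\sum_i\|y^i(t)-\rho_iv\|\le K\eta$ for all $t$. Moreover, there are a vector $a$ with $\|a-v\|\le K\eta$ and a proper subspace $\mathcal V\subset\R^m$ such that $y^i(t)$ converges to $a$ or to $-a$ whenever $y^i(0)\notin\mathcal V$.
\end{prop}
\begin{proof}
Put $C_t=\frac1n\sum_jy^j(t)y^j(t)^\top$, $U_t(y)=\frac1n\sum_j|y\cdot y^j(t)|$ and $f_t(y)=C_ty/U_t(y)$. The map $f_t$ is odd and homogeneous of degree zero. Its values are convex combinations of the $\pm y^j(t)$, so they have norm at most $B$. Follow a test opinion $v_0=v$, $v_{t+1}=f_t(v_t)$, and set
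\[
c_i=y^i(t)\cdot v_t,\qquad d_i=\|y^i(t)-\sgn(c_i)v_t\|,\qquad \Delta_t=\|v_{t+1}-v_t\|,
\]
where $\sgn(0)=1$. Call $i$ \emph{committed} if $|c_i|\ge1/4$.

Fix a small $\delta$ depending only on $B$. Suppose that for all $t\le\tau$,
\begin{equation}\label{eq:boot}
\|v_t-v\|\le\delta,\qquad \tfrac1n\textstyle\sum_id_i\le\delta .
\end{equation}
Then $U_t(v_t)=1+O(\delta)$ and $\Delta_t\le\frac2n\sum_i|c_i|d_i$. For $w\perp v_t$ we have $U_t(w)\le\delta\|w\|$ and $\|C_tw\|\le B\delta\|w\|$. Hence
\begin{equation}\label{eq:contr}
\|f_t(v_t+w)-v_{t+1}\|\le K\delta\|w\|\qquad\text{if }w\perp v_t,\ \|w\|\le2\delta^{-1/2}.
\end{equation}

A committed opinion is a multiple of some $v_t+w$ with $w\perp v_t$ and $\|w\|\le5d_i$. By \eqref{eq:contr}, it stays committed with the same sign, and $d_i(t+1)\le d_i(t)/2$.

If $i$ is not committed, then $U_t(y^i)\le|c_i|U_t(v_t)/\|v_t\|^2+B\delta\le U_t(v_t)/2$. Since $C_t$ is symmetric, $f_t(y^i)\cdot v_t=(y^i\cdot v_{t+1})U_t(v_t)/U_t(y^i)$. Therefore
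\[
|c_i(t+1)|\ge2|c_i(t)|-3B\Delta_t .
\]
Let $\Sigma=\sum_{t\le\tau}\Delta_t$. By telescoping, the sum of $|c_i(t)|$ over the times $t\le\tau$ before commitment is at most $B^2+3B\Sigma$.

All but at most $2\eta n$ individuals satisfy $\|y^i(0)-\rho_iv\|\le1/2$. These are committed from the start with sign $\rho_i$, and for them $\sum_{t\le\tau}|c_i|d_i\le2B^2d_i(0)$. For each of the others, $\sum_{t\le\tau}|c_i|d_i\le K(1+\Sigma)$. Thus $\Sigma\le K\eta(1+\Sigma)$, and so $\Sigma\le2K\eta$ for small $\eta_0$. Both quantities in \eqref{eq:boot} are then $O(\eta)$ at time $\tau+1$, as they are at time $0$. By induction this holds for all times. The first claim follows. Also, $v_t$ converges to some $a$ with $\|a-v\|\le K\eta$, and everyone who ever commits converges to $\pm a$.

If $|c_i|\ge\sqrt\delta\|y^i\|$, then $i$ is committed at the next step, by \eqref{eq:contr}. So an individual who never commits satisfies
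\[
\|C_ty^i\|\le BU_t(y^i)\le K\sqrt\delta\|y^i\|\le\|y^i\|/4
\]
at all times. Its initial opinion lies in the subspace $\mathcal V=\{y:\|C_{t-1}\cdots C_0y\|=O(4^{-t})\}$. Since $\|C_tv_t\|\ge\|v_t\|/2$, we have $v\notin\mathcal V$.
\end{proof}

We can now state the main result. With $s$ from Lemma~\ref{lem:sym} and $\lambda$ from Theorem~\ref{thm:mode}, put
\[
T_n=\frac{\log n}{2\log\lambda},\qquad \beta=\frac{\log(1/s)}{2\log\lambda}\ge\frac{\log((m+1)/2)}{4\log3}>0 .
\]

\begin{thm}[Selection of factions and issues]\label{thm:main}
Fix $m\ge2$ and either case of Definition~\ref{def:init}. There is a function $\Psi:\R^m\to\mathcal H$, independent of $n$, with the following property. Let $v_n$ be a unit eigenvector for the largest eigenvalue of $h_n=\frac1n\sum_i\Psi(x^i)$, and let $\rho_i=\sgn(v_n\cdot x^i)$. There are random vectors $a_n\neq0$ such that, as $n\to\infty$ and for every sequence $k_n\to\infty$:
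\begin{enumerate}
\item[i)] (Deadlock) The fraction of pairs with $\sgn X_{ij}(t)\ne\sgn X_{ij}(1)$ is $o_P(1)$, uniformly over $1\le t\le T_n-k_n$.
\item[ii)] (Two factions) We have
\[
\sup_{t\ge T_n+k_n}\frac1n\sum_i\|y^i(t)-\rho_ia_n\|=o_P(1)\,\|a_n\| .
\]
With probability tending to one, all but at most $m-1$ of the opinions $y^i(t)$ converge to $\pm a_n$ as $t\to\infty$, and these individuals are socially balanced from some time on.
\item[iii)] (Magnitude) $\log\|a_n\|=-\beta\log n+O_P(1)$.
\item[iv)] (Direction) $a_n/\|a_n\|=v_n+o_P(1)$. In the uniform case one can take $v_n=e_J$, where $J$ is asymptotically uniform on $\{1,\dots,m\}$. Thus
\[
\rho_i=\sgn Y_{iJ}(0),\qquad \max_{l\ne J}|(a_n)_l|=o_P(1)\,|(a_n)_J| .
\]
In the Gaussian case, the axis $\pm v_n$ is asymptotically uniform on the sphere.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\omega_t$ and $\bar\omega_t$, $t\ge1$, be the coordinates \eqref{eq:coord} of the finite system and of the symmetric mean-field solution. For small $h\in\mathcal H$, let $\omega_t^h$ be the mean-field solution with $M_1=I+h$ and $N_1=\bar N_1$. Proposition~\ref{prop:lead} applies to it after a permutation or, in the Gaussian case, a rotation.

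\emph{Step 1: linear growth.} Put $L_t=DF(\bar\omega_t)$ and $\Phi(t,j)=L_{t-1}\cdots L_j$. By Lemma~\ref{lem:sym}, $\|L_t-L\|\le K\varrho^t$ for some $\varrho<1$. By Theorem~\ref{thm:mode}, $\lambda^{-t}L^t$ converges to the spectral projection $\Pi$. We identify its range with $\mathcal H$. We have
\[
\Phi(t,j)=L^{t-j}+\sum_{j\le k<t}L^{t-k-1}(L_k-L)\Phi(k,j).
\]
Gronwall's inequality gives $\|\Phi(t,j)\|\le K\lambda^{t-j}$. By dominated convergence, $\Pi_j=\lim_t\lambda^{-t}\Phi(t,j)$ exists, takes values in $\mathcal H$, and has norm at most $K\lambda^{-j}$.

By symmetry, for $h\in\mathcal H$ the matrix part of $\Phi(t,1)(h,0)$ is $c_th$ for a scalar $c_t$. Thus $\Pi_1(h,0)=\kappa h$, where $\kappa=\lim_t\lambda^{-t}c_t$. We claim that $\kappa>0$. Differentiating $r_{t+1}\ge r_t^2$ at $h=0$ in the direction $\Dg(m-1,-1,\dots,-1)$ gives $c_t\ge2^{t-1}$.

Suppose that $\kappa=0$. For this direction $h$, let $\iota_t=\Phi(t,1)(h,0)$ and $\tau=\limsup\|\iota_t\|^{1/t}\in[2,\lambda]$. Then $\Pi\iota_t=-\sum_{k\ge t}\lambda^{t-k-1}\Pi(L_k-L)\iota_k$, which has exponential rate at most $\varrho\tau$. Each $\iota_t$ is fixed by sign changes. By Theorem~\ref{thm:mode} and the formula for $\Phi$, the rate of $(I-\Pi)\iota_t$ is at most $\max\{\varrho\tau,\lambda'\}$ for some $\lambda'<2$. Both rates are less than $\tau$, a contradiction.

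\emph{Step 2: sampling noise.} Put $\xi_1=\omega_1-\bar\omega_1$ and $\xi_{t+1}=\omega_{t+1}-F(\omega_t)$. Every norm that occurs has the form $N(x)=\int|v\cdot x|\,d\varpi(v)$ for a positive measure $\varpi$, and $\int\|v\|\,d\varpi\le\sum_kN(e_k)$. On a regular set, $N(x)/\|x\|$ therefore lies in the closed convex hull of $\{|v\cdot x|/\|x\|:\|v\|\le K\}$. By Lemma~\ref{lem:quoted} iii), the integrands in \eqref{eq:red}, for such pairs $(M,N)$ and $\|v\|=1$, form a Donsker class. So do the integrands of the first step, where $N_0\equiv1$.

This has two consequences. First, the empirical and mean-field maps differ by $O_P(n^{-1/2})$, uniformly over such pairs. Second, by equicontinuity and the delta method, for each fixed $t$,
\begin{equation}\label{eq:noise}
\xi_t=\frac1n\sum_iG_t(x^i)+o_P(n^{-1/2}),
\end{equation}
where $G_t$ is centered and equivariant. For $t\ge2$, the $G_t$ are uniformly bounded and homogeneous of degree zero. The matrix part of $G_1(x)$ is the traceless part of $xx^\top/\E x_1^2$, and its function part is homogeneous of degree one in $x$.

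Define $\Psi=\kappa^{-1}\sum_{t\ge1}\Pi_tG_t$. It is a sum of terms of degrees 0, 1 and 2. By symmetry, the term of degree 2 is the orthogonal projection of $xx^\top/\E x_1^2$ onto $\mathcal H$. Hence $\Psi$ is not almost everywhere zero. Its covariance is invariant, so it is a positive multiple of the identity on $\mathcal H$. Thus $\sqrt n\,h_n$ converges in law to a nondegenerate invariant Gaussian element of $\mathcal H$. The largest eigenvalue of the limit is almost surely simple. This proves the statements about the law of $v_n$.

\emph{Step 3: the escape.} Fix a small $\eta>0$ and a small regular neighborhood of the trajectory $\{\bar\omega_t\}$. Choose $A$ so large that, for large $n$ and $\varepsilon=An^{-1/2}$, the following event has probability at least $1-\eta$:
\begin{itemize}
\item the noise over this neighborhood, $\|\xi_1\|$ and $\|h_n\|$ are at most $\varepsilon$;
\item the two largest eigenvalues of $h_n$ differ by at least $n^{-1/2}/A$.
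\end{itemize}
We work on this event. Let $h=h_n$ and $T=\lfloor T_n\rfloor-k_0$, where $k_0$ is a large constant depending on $A$. Then $\varepsilon\lambda^T\le A\lambda^{-k_0}$ is small.

While the solutions stay in the neighborhood, each of $\|\omega_t-\bar\omega_t\|$ and $\|\omega_t^h-\bar\omega_t\|$ satisfies an inequality $d_t\le K\varepsilon\lambda^t+K\sum_{j<t}\lambda^{t-j}d_j^2$. By induction,
\begin{equation}\label{eq:apriori}
\|\omega_t-\bar\omega_t\|+\|\omega^h_t-\bar\omega_t\|\le K\varepsilon\lambda^t\qquad(t\le T).
\end{equation}
In particular, $H_t\to0$ uniformly over $t\le T_n-k_n$. The sign of $X_{ij}(t+1)$ is that of $(I+H_t)x^i\cdot(I+H_t)x^j$. It can differ from the sign of $x^i\cdot x^j$ only if $|x^i\cdot x^j|\le K\|H_t\|\|x^i\|\|x^j\|$. This proves i).

Next put
\[
D_t=\sqrt n\,\lambda^{-t}\|\omega_t-\omega_t^h\|,\qquad
E_t=\sqrt n\,\lambda^{-t}\Big\|\sum_{j\le t}\Phi(t,j)\xi_j-\Phi(t,1)(h,0)\Big\|.
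\]
We have $\max_{T/2\le t\le T}E_t=o_P(1)$. To see this, truncate this sum and the series for $\Psi$ at a fixed index $j_0$. The truncation error is $O_P(\lambda^{-j_0})$. The remaining terms cancel in the limit, by \eqref{eq:noise} and the definition of $\Pi_j$. Then let $j_0\to\infty$.

By \eqref{eq:apriori} and the Lipschitz bound on $DF$,
\[
D_t\le KA,\qquad D_t\le E_t+K\sum_{j<t}\varepsilon\lambda^jD_j .
\]
The terms with $j<T/2$ contribute $o(1)$. The other coefficients sum to at most $1/2$ when $k_0$ is large. Hence $\max_{T/2\le t\le T}D_t=o_P(1)$, and so
\begin{equation}\label{eq:shadow}
\|\omega_T-\omega_T^h\|=o_P(1).
\end{equation}
Also, $\log(\gamma_{t+1}/\gamma_t)=\log s+O(\|\omega_t\|+\varepsilon)$. Summing and using \eqref{eq:apriori} gives
\begin{equation}\label{eq:scale}
\log\gamma_T=T\log s+O(1)=-\beta\log n+O(1).
\end{equation}

\emph{Step 4: the split.} The matrix part of $\omega_T^h$ is $c_Th+O(\varepsilon^2\lambda^{2T})$. For large $n$, the first term has a top eigenvalue gap of at least $\kappa\lambda^{-k_0-1}/(2A)$, while the second is $O(A^2\lambda^{-2k_0})$. For large $k_0$, this mean-field solution therefore has $r_T\ge1+c$, with $c>0$ independent of $n$. By Proposition~\ref{prop:lead}, $r_{T+k}\ge(1+c)^{2^k}$, and the leading axis is $v_n$.

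Fix $k$, and normalize both solutions to have scale one at time $T$. During the next $k+1$ steps, the mean-field solution stays in a regular set that depends only on $k$. By \eqref{eq:shadow}, Lipschitz continuity and Step 2, the two profiles $Mx/N(x)$ differ by $o_P(1)$ at time $T'=T+k+1$, uniformly in $x$.

For fixed $r$, the average of $\min\{1,\|x^i\|/(r|v\cdot x^i|)\}$ converges to its mean uniformly over unit vectors $v$. This mean tends to zero uniformly as $r\to\infty$. So, by \eqref{eq:profile}, we can choose $k$ such that for large $n$, with probability at least $1-2\eta$,
\[
\max_i\|y^i(T')\|\le2\sqrt m\,\alpha,\qquad \frac1n\sum_i\|y^i(T')/\alpha-\rho_iv_n\|\le\eta .
\]
Here $\alpha/\gamma_T$ lies between two positive constants that do not depend on $n$.

Apply Proposition~\ref{prop:robust} to $y^i(T'+t)/\alpha$ with $B=2\sqrt m$, and put $a_n=\alpha a$. Almost surely, any $m$ of the $x^i$ are linearly independent. By Lemma~\ref{lem:red}, so are any $m$ of the $y^i(T')$. Hence at most $m-1$ of them lie in $\mathcal V$. The others converge to $\pm a_n$, so their mutual appraisals are eventually balanced. The vector $a_n$ is determined by these limits and by $a_n\cdot v_n>0$, so it does not depend on $\eta$. When no such vector exists, set $a_n=v_n$.

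The relative errors in ii) and iv) are at most $K\eta$, with $K$ depending only on $m$. Statement iii) follows from \eqref{eq:scale}. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}[Opinion partisanship]
At a balanced equilibrium, the signs of all nonzero opinions are tied to the factions, as noted in~\cite{Liu}. Theorem~\ref{thm:main} shows how little this can mean in a large group. In the uniform case, the disagreement on $m-1$ issues is negligible relative to the remaining one, and faction membership is asymptotically uncorrelated with the initial opinions on those issues. In the Gaussian case, all coordinates of $a_n$ have the same order in probability. In both cases the limiting appraisals within and between the factions have order $n^{-\beta}$, so non-vanishing cannot hold uniformly in $n$.
\end{remark}

\begin{remark}[Failure of the spectral prediction]
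The leading eigenvector of $Y(0)Y(0)^\top$ predicts the partition $\sgn(w_n\cdot x^i)$, where $w_n$ is the leading eigenvector of $Y(0)^\top Y(0)$. In the uniform case, $\pm w_n$ converges in law to the leading axis of a nondegenerate Gaussian symmetric matrix. This is almost surely not a coordinate axis. So the fraction of individuals that the prediction misclassifies is bounded away from zero in probability.

Moreover, \eqref{eq:model} commutes with rotations. If the opinions are an orthogonal mixture of $m$ independent traits, each uniform on $[-1,1]$, the group therefore splits along one of the hidden traits. In this respect the model behaves like independent component analysis~\cite{Hyv}.
\end{remark}

\section{Numerical Examples}

In the Gaussian case, $s=\sqrt\pi\,\Gamma(\frac{m+1}2)/\big(m\,\Gamma(\frac m2)\big)$ and $\lambda$ is given by \eqref{eq:gauss}. Table~\ref{tab:ex} evaluates these formulas. Neither this table nor any proof above uses simulation.

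\begin{table}[h]
\caption{Exponents in the Gaussian case}\label{tab:ex}
\centering
\begin{tabular}{ccccc}\hline
$m$&$\lambda$&$s$&$\beta$&$T_n$ for $n=10^6$\\\hline
2&2.215&0.785&0.152&8.7\\
3&2.395&0.667&0.232&7.9\\
4&2.508&0.589&0.288&7.5\\
6&2.641&0.491&0.366&7.1\\\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:main} gives no rate for the selection of a single issue. Heuristically, the rate is a small negative power of $n$, set by the gap between the growth rates in $\mathcal D$ and $\mathcal O$. One should therefore not expect to see the effect among the nine individuals simulated in~\cite{Liu}.

\section{Conclusion}

For a fixed number of issues and a large group with uniform or Gaussian initial opinions, we have identified the outcome of the interplay model. The group splits after a logarithmic deadlock, during which its opinions shrink by a power of $n$. Gaussian opinions lead to a conflict over all issues, whereas uniform opinions lead to a conflict over one. Whether the model produces substantial opinion partisanship thus depends on the shape of the initial distribution, and not only on its covariance. Other distributions, and numbers of issues that grow with $n$, are not covered here.

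\end{document}
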